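# Network-Independent Accuracy of Level-Triggered Consensus with Nonlinear Output and Directed Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $n$ single integrators with monotone scalar outputs on a fixed digraph that has a directed spanning tree. Each agent broadcasts when its output reaches a new multiple of a step $\delta$. With linear outputs, a disagreement of $n\delta/2$ can persist forever. We prove that nonlinearity removes this dependence on the network. If adjacent output cells near the consensus value have different weighted-average widths in the state space, then after a finite time all outputs stay within $5\delta$ of each other. The nonlinearity may be arbitrarily weak, and in a strongly connected network it may be confined to one agent. For identical invertible outputs, the worst disagreement over all such networks lies between $m\delta$ and $(2m+3)\delta$, where $m$ is the length of the longest run of cells of equal width. Common triggering levels are also needed: under the usual constant-threshold law, no common bi-Lipschitz output gives a network-independent bound, and the best possible dependence is logarithmic in a condition number of the Laplacian.

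## 1 INTRODUCTION

Agents that seek consensus often observe their states through nonlinear sensors and communicate only at discrete instants. Nonlinear outputs on digraphs are treated in [2], and event-triggered communication in [3, 4]. Yi, Zhang, Yang, Wu and Johansson [1] combined the two. For monotone outputs and digraphs with a directed spanning tree, they proved consensus under exponentially decaying thresholds, provided the weighted initial average lies inside an interval on which the output is strictly increasing. They left open how the thresholds affect the decay and the inter-event times.

A basic quantitative question is how much accuracy a threshold $\delta$ buys. For linear outputs on undirected graphs, the residual radius in [4] is $\sqrt n\,\|L\|\delta/\lambda_2$, where $L$ is the Laplacian and $\lambda_2$ is the algebraic connectivity. The bound in [5], for hysteretic quantizers on weight-balanced digraphs, contains a similar spectral ratio. These controllers run without global information, but the bounds require such information to tune them to a prescribed accuracy.

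Network-independent accuracy is known in other models. Generalized solutions for memoryless quantizers approach a single quantization cell [6, 7], but they may slide along discontinuities, which requires infinitely fast switching. The quantized averaging algorithm of [8] uses random gossip and an additional surplus variable.

In this paper, we keep the sample-and-hold protocol of [1] and let the agents broadcast when their outputs cross common levels, as the hysteretic quantizer of [5] does for linear outputs. The digraph is fixed and has a directed spanning tree, and there are no delays. The contributions are as follows.

1. If the weighted average of the inverse output maps has a nonzero second difference at each level near the consensus value, the disagreement is at most $5\delta$ after a finite time, which we bound explicitly (Theorem 1). The outputs may be heterogeneous and may saturate away from that value.
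2. For identical invertible outputs, we give a necessary and sufficient condition for network-independent accuracy (Theorem 2). Linear outputs violate it.
3. Without common levels, every common bi-Lipschitz output admits networks with disagreement $(n-1)\delta/2$. For suitably nonlinear outputs, we prove a logarithmic bound in the condition number, and its order is optimal (Theorem 3).

To our knowledge, these results are new. The Lyapunov argument of [1] applies equally to linear and nonlinear outputs, so it cannot detect the difference.

The underlying effect is classical for scalar conservation laws, where different levels travel at different speeds and cancel when they meet [9, 10]. The closest quantitative statement we know is Marconi's length estimate [11], which uses characteristics on the real line. A general digraph has no such characteristics. We replace them by a maximum principle in three time variables, in the spirit of the doubling of variables in [12], combined with Skorokhod's reflection map [13]. The iteration over levels in Theorem 3 follows De Giorgi's method, which is applied to conservation laws in [14].

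Section 2 gives the preliminaries, Section 3 the main results, Section 4 examples, and Section 5 the conclusion.

**Notations:** $[n]=\{1,\dots,n\}$, $\mathbf 1$ is the vector of ones, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. Inequalities between vectors are componentwise. All integrals are with respect to time.

## 2 PRELIMINARIES

### 2.1 Algebraic Graph Theory

Let $\mathcal G$ be a weighted digraph on $n\ge2$ agents. The weight $a_{ij}\ge0$ is positive when agent $i$ receives from agent $j\ne i$. Let $L$ be the Laplacian, and put $\Delta=-L$ and $d=\max_iL_{ii}$. Thus
$$(\Delta v)_i=\sum_j a_{ij}(v_j-v_i),\qquad \|\Delta v\|_\infty\le d\operatorname{osc}v .$$
We repeatedly use the comparison property
$$v\ge w,\quad v_i=w_i\quad\Longrightarrow\quad(\Delta v)_i\ge(\Delta w)_i. \tag{1}$$
In particular, $(\Delta v)_i\le0$ whenever $v_i$ is a largest entry of $v$.

The next lemma is standard; see [1, Lemma 1].

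**Lemma 1.** *If $\mathcal G$ has a directed spanning tree, then $\operatorname{rank}L=n-1$, and there is $\xi\ge0$ with $\xi^\top L=0$ and $\xi^\top\mathbf 1=1$. If $\mathcal G$ is strongly connected, all $\xi_i$ are positive.*

All digraphs below have a directed spanning tree. Hence every $x\in\mathbb R^n$ can be written as
$$x=(\xi^\top x)\mathbf 1+\Delta v,$$
with $v$ unique up to a multiple of $\mathbf 1$. Define the seminorm $\vartheta$ and the time scale $T$ by
$$\vartheta(x)=\operatorname{osc}v,\qquad T=\max\{\vartheta(x):\operatorname{osc}x\le1\}.$$
The number $T$ is the ergodicity coefficient of the group inverse of $L$ [15], and a maximum-norm analogue of the relaxation time in [16]. We call $dT\ge1/2$ the condition number.

### 2.2 Multi-Agent Systems with Nonlinear Output

The agents obey
$$\dot x_i(t)=u_i(t),\qquad y_i(t)=g_i(x_i(t)),\qquad i\in[n]. \tag{2}$$
The states are scalar. The componentwise vector outputs of [1] are covered by triggering each component separately.

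**Assumption 1.** *Each $g_i:\mathbb R\to\mathbb R$ is nondecreasing and locally Lipschitz. There is an open interval $J$ such that every $r\in J$ has exactly one preimage $\psi_i(r)$ under each $g_i$.*

For a common output that is strictly increasing on $[-h,h]$, as in [1], one can take $J=(g(-h),g(h))$.

Write $\psi(r)=[\psi_1(r),\dots,\psi_n(r)]^\top$ and $\bar\psi(r)=\xi^\top\psi(r)$. All these functions are strictly increasing on $J$. For $\rho>0$ and $c\pm\rho\in J$, let
$$\ell^\pm=|\bar\psi(c\pm\rho)-\bar\psi(c)|,\qquad \kappa(c,\rho)=\frac{|\ell^+-\ell^-|}{\ell^++\ell^-}\in[0,1).$$
The numbers $\ell^\pm$ are the average widths, in the state space, of the two output cells that meet at $c$. Given a step $\delta>0$, we call $c\in\delta\mathbb Z$ a *bend* if $c\pm\delta\in J$ and $\kappa(c,\delta)>0$.

We also use an elementary fact. The maximum of finitely many locally Lipschitz functions is locally Lipschitz, and at almost every time its derivative equals that of any function attaining the maximum.

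## 3 EVENT-TRIGGERED CONTROL

We use the protocol of [1],
$$u(t)=-L\hat y(t),\qquad \hat y_i(t)=y_i(t^i_k)\quad\text{for }t\in[t^i_k,t^i_{k+1}), \tag{3}$$
with $t^i_1=0$. Since $\xi^\top L=0$, the weighted average $\bar x=\xi^\top x(t)$ is constant. Section 3.1 treats triggering levels shared by all agents, and Section 3.2 treats private levels.

### 3.1 Common Triggering Levels

Agent $i$ broadcasts when its output reaches a new multiple of $\delta$:
$$t^i_{k+1}=\inf\big\{t>t^i_k:\ y_i(t)\in\delta\mathbb Z\setminus\{y_i(t^i_k)\}\big\}. \tag{4}$$
This law uses no clock and no knowledge of $g_i$ or $\mathcal G$. From the third broadcast on, each value differs from the previous one by $\pm\delta$, so one bit per message is enough.

**Lemma 2.** *Under Assumption 1, the system (2)–(4) has a solution on $[0,\infty)$ without Zeno behavior. For all $r\in\delta\mathbb Z$, $i\in[n]$ and $t\ge0$,*
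$$y_i(t)\le r\ \Rightarrow\ \hat y_i(t)\le r,\qquad y_i(t)\ge r\ \Rightarrow\ \hat y_i(t)\ge r. \tag{5}$$

**Proof:** If $y_i(t)\le r<\hat y_i(t)$, then $y_i$ took the value $r$ after its last broadcast, contrary to (4). The second implication is symmetric.

Choose $r\in\delta\mathbb Z$ with $r\ge\max_iy_i(0)$. As long as $\hat y\le r\mathbf 1$, the inequality $y_i>r$ gives $\hat y_i=r$ by (5), and hence $\dot x_i\le0$. So no output, and therefore no broadcast, ever exceeds $r$. A lower bound follows in the same way.

Thus $\dot x$ is bounded, and $y$ is Lipschitz on bounded time intervals. An output changes by $\delta$ between consecutive positive triggering times, so these times cannot accumulate. ∎

The next two lemmas use the triggering law only through (5). Let $z:[0,\infty)\to\mathbb R^n$ be measurable and locally bounded, and let $\dot x=\Delta z$. We say that $z$ *respects* the level $r\in J$ if, for all $i$ and $t$,
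$$x_i(t)\le\psi_i(r)\ \Rightarrow\ z_i(t)\le r,\qquad x_i(t)\ge\psi_i(r)\ \Rightarrow\ z_i(t)\ge r .$$
By Lemma 2, $z=\hat y$ respects every level in $\delta\mathbb Z\cap J$.

We measure the excess of a state over a level by the sets
$$\mathcal P(r,\theta)=\{x:\ x\le\psi(r)+\Delta v\ \text{ for some }v\in[0,\theta]^n\}.$$
They increase with $r$ and $\theta$. Directly from the definitions,
$$\xi^\top x\le\bar\psi(r),\quad \vartheta(x-\psi(r))\le\theta\quad\Longrightarrow\quad x\in\mathcal P(r,\theta), \tag{6}$$
$$x\in\mathcal P(r,\theta)\quad\Longrightarrow\quad x\le\psi(r)+d\theta\mathbf 1. \tag{7}$$

**Lemma 3.** *Suppose that $z$ respects $r$ and that $x(0)\le\psi(r)+\Delta v$ with $v\in[0,\theta]^n$. Define*
$$q^r_i(t)=\max\Big\{v_i+\int_0^t(z_i-r),\ \max_{0\le s\le t}\int_s^t(z_i-r)\Big\}. \tag{8}$$
*Then, for all $t\ge0$,*
$$q^r(t)\in[0,\theta]^n,\qquad x(t)\le\psi(r)+\Delta q^r(t).$$
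*In particular, $\int_s^t(z_i-r)\le\theta$ whenever $0\le s\le t$. Moreover, $\dot q^r_i=z_i-r$ almost everywhere on any interval on which $z_i\ge r$.*

**Proof:** Write $q=q^r$ and
$$\phi_i(t)=v_i+\int_0^t(z_i-r),\qquad m_i(t)=\min\Big\{0,\min_{0\le s\le t}\phi_i(s)\Big\}.$$
Then $q_i=\phi_i-m_i\ge0$. The function $m_i$ is constant on any interval on which $q_i>0$, and on any interval on which $z_i\ge r$. On such intervals $\dot q_i=z_i-r$ almost everywhere.

Fix $i$ and $t$. If $m_i(t)=0$, then $q(t)\ge\phi(t)$ with equality at $i$. By (1),
$$(\Delta q(t))_i\ge(\Delta v)_i+x_i(t)-x_i(0)\ge x_i(t)-\psi_i(r).$$
If $m_i(t)<0$, let $s\in(0,t]$ be the first time at which $\phi_i(s)=m_i(t)$. Then $x_i(s)\le\psi_i(r)$, since otherwise $\phi_i$ would be nondecreasing near $s$. Also $q(t)\ge\phi(t)-\phi(s)$ with equality at $i$. Hence
$$(\Delta q(t))_i\ge x_i(t)-x_i(s)\ge x_i(t)-\psi_i(r).$$

Finally, suppose that $q_i(t)$ is positive and is a largest entry of $q(t)$. Then $(\Delta q(t))_i\le0$, so $x_i(t)\le\psi_i(r)$ and $z_i(t)\le r$. Therefore $\max_iq_i$ has nonpositive derivative at almost every time at which it is positive. It starts at a value at most $\theta$, so it never exceeds $\theta$. ∎

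Lemma 3 says that the excess over a respected level cannot grow. The next lemma is the main step. It shows that the excess above a bend decays exponentially.

**Lemma 4.** *Let $\rho,\theta>0$ and $b=c+\rho$. Suppose that $z$ respects $c-\rho$, $c$ and $b$, and that $\kappa=\kappa(c,\rho)>0$. Suppose also that*
$$x(0)\in\mathcal P(c-\rho,\theta),\qquad \vartheta(\psi(b)-\psi(r))\le\theta\quad\text{for }r\in\{c-\rho,c\}.$$
*Put $\tau=24\theta/(\kappa\rho)$. Then, for every integer $N\ge0$,*
$$x(t)\in\mathcal P(b,2^{-N}\theta)\qquad\text{for all }t\ge(N+1)\tau .$$

**Proof:** Lemma 3 applies at all three levels with the same vector $v$.

*Step 1: weights.* For $r\in\{c-\rho,c\}$, let $p(r)=(\bar\psi(b)-\bar\psi(r))/(b-r)$. We have
$$\frac{p(c)}{p(c-\rho)}=\frac{2\ell^+}{\ell^++\ell^-}=1\pm\kappa .$$
We can therefore name the two lower levels $r$ and $r'$ so that $p(r)\ge(1+\kappa)p(r')$. Set
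$$\gamma=\frac\kappa2,\qquad \mu=\frac1{b-r},\qquad \nu=\frac{1+\gamma}{b-r'},\qquad M=\frac{6\theta}{\rho},$$
$$f=\mu\big(\psi(b)-\psi(r)\big)-\nu\big(\psi(b)-\psi(r')\big).$$
Then $\tau=2M/\gamma$ and $\vartheta(f)\le(\mu+\nu)\theta\le M/2$. Moreover,
$$\xi^\top f=p(r)-(1+\gamma)p(r')>0.$$
By the definition of $\vartheta$, there is $\chi\in[0,M/2]^n$ such that
$$f_i+(\Delta\chi)_i=\xi^\top f>0\qquad\text{for every }i. \tag{9}$$

*Step 2: a maximization problem.* Define
$$A(s_*)=\sup\Big\{\int_s^t(z_i-b):\ i\in[n],\ s_*\le s\le t\Big\}\in[0,\theta].$$
We claim that
$$A(s_*+\tau)\le A(s_*)/2\qquad\text{for all }s_*\ge0. \tag{10}$$
Suppose not, and write $A=A(s_*)$. Then $A>0$, and there are $i_0$ and $t_0\ge s_0\ge s_*+\tau$ with $\int_{s_0}^{t_0}(z_{i_0}-b)>A/2$.

Let $\Lambda=2M/A$, so that $\Lambda\ge12/\rho>\mu$. Consider
$$\Phi_i(s,t,t')=\gamma s+\Big[\chi_i+\mu q^r_i(s)+\nu\int_s^{t'}(z_i-r')\Big]+\Lambda\int_s^t(z_i-b)$$
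on the compact set
$$i\in[n],\qquad s_*\le s\le s_0,\qquad s\le t\le t'\le t_0.$$
By Lemma 3, the bracket never exceeds $M$. At $(i_0,s_0,t_0,t_0)$ it is nonnegative, because $r'<b$. Hence $\max\Phi>\gamma s_0+M$, and every maximizer satisfies
$$0\le\gamma(s_0-s)<\Lambda\int_s^t(z_i-b)\le2M .$$
It follows that $t>s$ and $s>s_0-\tau\ge s_*$.

*Step 3: the states at a maximizer.* Choose a maximizer $(i,s,t,t')$ for which $s+t+t'$ is smallest. We show that
$$x_i(t)\ge\psi_i(b),\qquad x_i(t')\ge\psi_i(r'),\qquad x_i(s)\le\psi_i(b). \tag{11}$$

If $x_i(t)<\psi_i(b)$, then $z_i\le b$ near $t$. Since $t>s$, we can lower $t$ slightly without decreasing $\Phi_i$, contrary to minimality.

If $x_i(t')<\psi_i(r')$, then $t'>t$ by the first inequality, and $z_i\le r'$ near $t'$. Lowering $t'$ gives the same contradiction.

If $x_i(s)>\psi_i(b)$, then $z_i\ge b$ near $s$. Almost everywhere there, Lemma 3 and the choice of $\mu$ and $\nu$ give
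$$\partial_s\Phi_i=\gamma+\mu(z_i-r)-\nu(z_i-r')-\Lambda(z_i-b)=(\mu-\nu-\Lambda)(z_i-b)\le0 .$$
Since $s>s_*$, we can lower $s$, again a contradiction. This proves (11).

*Step 4: the maximum principle.* Keep the three times fixed. The vector $\Phi(s,t,t')$ is largest at $i$. By Lemma 3,
$$0\ge(\Delta\Phi)_i\ge(\Delta\chi)_i+\mu\big(x_i(s)-\psi_i(r)\big)+\nu\big(x_i(t')-x_i(s)\big)+\Lambda\big(x_i(t)-x_i(s)\big).$$
The right side increases with $x_i(t)$ and $x_i(t')$, and decreases with $x_i(s)$. By (11), it is at least $(\Delta\chi)_i+f_i$, which is positive by (9). This contradiction proves (10).

*Step 5: conclusion.* By (10), $A(N\tau)\le2^{-N}\theta$. Let $t\ge(N+1)\tau$, and consider the candidates for the maximum $q^b_i(t)$ in (8). Those with $s\ge N\tau$ are at most $2^{-N}\theta$. Each remaining candidate, including the one containing $v_i$, is at most
$$q^c_i(t)-\rho\tau\le\theta-\rho\tau<0.$$
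Thus $q^b(t)\in[0,2^{-N}\theta]^n$, and Lemma 3 completes the proof. ∎

Our first main result follows.

**Theorem 1.** *Consider (2)–(4). Suppose that Assumption 1 holds, that $\mathcal G$ has a directed spanning tree, and that $\bar x=\bar\psi(y^*)$ for some $y^*\in J$. Let $c_-\le y^*-\delta$ and $c_+\ge y^*+\delta$ be bends.*

*(i) There is a finite time $t^*$ such that*
$$y_i(t),\ \hat y_i(t)\in[c_--\delta,\ c_++\delta]\qquad\text{for all }i\in[n],\ t\ge t^* .$$

*(ii) If every multiple of $\delta$ in $(y^*-2\delta,y^*+2\delta)$ is a bend, then $c_\pm$ can be chosen so that, for all $i\in[n]$ and $t\ge t^*$,*
$$|y_i(t)-y^*|<3\delta,\qquad \operatorname{osc}y(t)\le5\delta .$$

*(iii) Let $\kappa=\min\{\kappa(c_-,\delta),\kappa(c_+,\delta)\}$. Let $\theta>0$ satisfy*
$$\theta\ge\vartheta(x(0))+2\max_r\vartheta(\psi(r)),$$
*where $r$ ranges over $c_\pm-\delta$, $c_\pm$ and $c_\pm+\delta$. If all $g_i$ are $K$-Lipschitz, one can take*
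$$t^*=\frac{24\theta}{\kappa\delta}\Big(4+\log_2\Big(1+\frac{Kd\theta}{\delta}\Big)\Big).$$

**Proof:** Take $\kappa$ and $\theta$ as in (iii). Put $b=c_++\delta$ and $\tau=24\theta/(\kappa\delta)$. By (6), $x(0)\in\mathcal P(c_+-\delta,\theta)$. Lemma 4, with $z=\hat y$, $c=c_+$ and $\rho=\delta$, and (7) give
$$x_i(t)\le\psi_i(b)+2^{-N}d\theta\qquad\text{for }t\ge(N+1)\tau. \tag{12}$$
Choose $N$ so that $g_i(\psi_i(b)+2^{-N}d\theta)<b+\delta$ for all $i$. In the $K$-Lipschitz case, $N=\lceil\log_2(1+Kd\theta/\delta)\rceil$ suffices. Every value broadcast from time $(N+1)\tau$ on is then a multiple of $\delta$ below $b+\delta$, so it is at most $b$.

Every time interval of length $\tau$ contains, for each $i$, an instant at which $\hat y_i<b$. Otherwise the integral of $\hat y_i-c_+$ over that interval would be at least $\delta\tau>\theta$, contrary to Lemma 3. By (5), also $y_i<b$ at that instant.

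Applying this to $[(N+1)\tau,(N+2)\tau]$ shows that $\hat y(t)\le b\mathbf 1$ for all $t\ge(N+2)\tau$. From then on, $y_i>b$ implies $\hat y_i=b$ and $\dot x_i\le0$. Each output is below $b$ at some instant of $[(N+2)\tau,(N+3)\tau]$, so it remains at most $b$ afterwards.

The lower bounds follow by replacing $x$ with $-x$ and $g_i(\cdot)$ with $-g_i(-\,\cdot)$. This proves (i) and (iii). For (ii), take $c_+=\delta\lceil y^*/\delta\rceil+\delta$ and $c_-=\delta\lfloor y^*/\delta\rfloor-\delta$. ∎

**Remark 1.** For identical outputs, $y^*=g(\bar x)$ and the bends do not depend on the network. With $J=(g(-h),g(h))$, the condition $y^*\in J$ is the condition $|\bar x|<h$ of [1, Theorem 2]. In case (ii) with $K$-Lipschitz outputs, $|\dot y_i|\le5KL_{ii}\delta$ after $t^*$. The later inter-event times of agent $i$ are therefore at least $1/(5KL_{ii})$, independently of $\delta$ and of the rest of the network.

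**Remark 2.** For identical outputs, $\vartheta(\psi(r))=0$. Fix a Lipschitz $g$, the step $\delta$, the average $\bar x$, and $R=\operatorname{osc}x(0)>0$. Then (iii) gives $t^*=O(T\log(2+dT))$, uniformly over digraphs. Only the logarithm could be improved. Indeed, if $\operatorname{osc}\hat y\le Y$ at all times, then
$$\vartheta(x(t))\ge\vartheta(x(0))-Yt .$$
Every digraph has an initial state with this average and oscillation for which $\vartheta(x(0))=TR$. Halving its oscillation takes time at least $TR/(2Y)$, whatever the triggering law. Under (4), the proof of Lemma 2 allows $Y=KR+2\delta$.

We now characterize the identical invertible outputs that give network-independent accuracy.

**Theorem 2.** *Let all agents have the same output $g$, a locally Lipschitz increasing bijection of $\mathbb R$. Let $m\in\{1,2,\dots,\infty\}$ be the supremum of the lengths of runs of consecutive equal terms in the sequence of cell widths*
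$$\ell_k=g^{-1}((k+1)\delta)-g^{-1}(k\delta),\qquad k\in\mathbb Z.$$
*For (2)–(4), let $D$ be the supremum of $\limsup_{t\to\infty}\operatorname{osc}y(t)$ over all digraphs with a directed spanning tree and all initial states. Then*
$$m\delta\le D\le(2m+3)\delta .$$
*In particular, $D$ is finite if and only if $m$ is finite.*

**Proof:** Suppose $m<\infty$, and let $k=\lceil g(\bar x)/\delta\rceil$. The widths $\ell_k,\dots,\ell_{k+m}$ are not all equal, so there is a bend $c_+\in[(k+1)\delta,(k+m)\delta]$. Likewise, with $k'=\lfloor g(\bar x)/\delta\rfloor$, there is a bend $c_-\in[(k'-m)\delta,(k'-1)\delta]$. Since $k-k'\le1$, Theorem 1 gives the upper bound.

For the lower bound, suppose that $\ell_k=\dots=\ell_{k+m'-1}=\ell$. Take a directed ring of $2m'$ agents, indexed modulo $2m'$, with $a_{j,j+1}=1$. Start from
$$y_j(0)=\big(k+\min\{j,\,2m'-j\}\big)\delta,\qquad 0\le j<2m'.$$
The initial states of agents $j$ and $j+1$ are the endpoints of a cell of width $\ell$. Agent $j$ moves toward $x_{j+1}(0)$ at speed $\delta$, and first triggers on arrival. Hence all agents trigger at time $\ell/\delta$, and $x_j(\ell/\delta)=x_{j+1}(0)$.

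This shift repeats forever, and $\operatorname{osc}y=m'\delta$ at every multiple of $\ell/\delta$. Taking the supremum over runs gives $D\ge m\delta$. ∎

### 3.2 Private Triggering Levels

The usual constant-threshold law [4] is
$$t^i_{k+1}=\inf\{t>t^i_k:\ |y_i(t)-y_i(t^i_k)|=\delta\}. \tag{13}$$
Agent $i$ now uses the private levels $y_i(0)+\delta\mathbb Z$, and (5) can fail. Nonlinearity still helps, but a logarithmic loss is unavoidable.

**Theorem 3.** *Consider (2) and (3) with a common output $g$, a locally Lipschitz increasing bijection of $\mathbb R$.*

*(i) Let $\lambda>0$. Suppose that every closed interval of length $\lambda$ contains $g^{-1}(c\pm\rho)$ for some $c\in\mathbb R$ and $\rho>0$ with $\kappa(c,\rho)\rho\ge384\delta$. On any digraph with a directed spanning tree, every solution on $[0,\infty)$ with $\|\hat y-y\|_\infty\le\delta$ satisfies*
$$\|x(t)-\bar x\mathbf 1\|_\infty\le3\lambda\big\lceil\log_{4/3}(8dT)\big\rceil$$
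*for all sufficiently large $t$. This includes the solutions generated by (13).*

*(ii) Suppose that all difference quotients of $g$ lie in $[K_1,K_2]$ with $K_1>0$, and let $B=20K_2/K_1$. For every $n\ge2$, there are a weighted directed path on $n$ agents and an initial state for which (13) gives*
$$\limsup_{t\to\infty}\operatorname{osc}y(t)\ge\frac{(n-1)\delta}{2}\ge\frac\delta2\log_B(dT).$$

**Proof:** (i) Fix a time $s$. Let $x^0$ solve $\dot x^0=\Delta g(x^0)$ with $x^0(s)=x(s)$. By (1), its largest entry does not increase and its smallest entry does not decrease, so it exists for all later times. Put
$$w(t)=\int_s^t\big(\hat y-g(x^0)\big).$$
Then $x-x^0=\Delta w$. At a largest entry of $w$ we have $x_i\le x^0_i$, and hence $\dot w_i\le\delta$. At a smallest entry, $\dot w_i\ge-\delta$. Therefore
$$x(t)=x^0(t)+\Delta w(t),\qquad \operatorname{osc}w(t)\le2\delta(t-s). \tag{14}$$
In particular, $x$ and $\hat y$ are bounded on bounded time intervals. This excludes Zeno behavior for (13), as in Lemma 2.

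The signal $g(x^0)$ respects every level, and $\vartheta(\psi(r))=0$ for all $r$. Suppose that $x(s)\in\mathcal P(g(a),\theta)$. Apply Lemma 4 to $x^0$ with $N=1$, using the pair $(c,\rho)$ supplied by the interval $[a,a+\lambda]$. The required time is $48\theta/(\kappa\rho)\le\theta/(8\delta)$. Together with (14), this gives
$$x\big(s+\theta/(8\delta)\big)\in\mathcal P\big(g(a+\lambda),\,3\theta/4\big). \tag{15}$$

Now set
$$N=\lceil\log_{4/3}(8dT)\rceil,\qquad S=\frac1{8\delta}\sum_{k=0}^{N-1}(3/4)^k,\qquad R(t)=\|x(t)-\bar x\mathbf 1\|_\infty .$$
For any positive $\theta\ge2TR(s)$, (6) gives $x(s)\in\mathcal P(g(\bar x),\theta)$. Apply (15) $N$ times, use (7), and repeat the argument for $-x$. We obtain
$$R(s+S\theta)\le N\lambda+d(3/4)^N\theta\le N\lambda+\theta/(8T).$$

Suppose that $R(s)\le R_0$ with $R_0\ge4N\lambda$, and put $H=2STR_0$. Letting $\theta$ range over $[2TR_0,4TR_0]$ gives $R\le3R_0/4$ on $[s+H,s+2H]$. Each time in this interval can serve as a new $s$ with the same $R_0$. By induction, $R(t)\le3R_0/4$ for all $t\ge s+H$.

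Start with $R_0=(4/3)^j4N\lambda\ge R(0)$, and lower the integer $j$ one step at a time to zero. This yields $R(t)\le3N\lambda$ for all large $t$.

(ii) Number the agents $0,\dots,n-1$. Let $a_{k,k-1}=B^k$ be the only nonzero weights, and take $y_k(0)=-k\delta/2$. Here $d=B^{n-1}$ and $\bar x=x_0$. The equation $x=\bar x\mathbf 1+\Delta v$ reads $v_{k-1}-v_k=B^{-k}(x_k-x_0)$. Thus $T\le\sum_{k\ge1}B^{-k}\le1$, which gives the second inequality.

The numbers $m_k=\hat y_k/\delta+k/2$ are integers, start at zero, and change by $\pm1$ at triggering times. We have $m_0\equiv0$ and
$$\dot x_k=B^k\delta\big(m_{k-1}-m_k+\tfrac12\big),\qquad k\ge1 .$$
So $m_k$ can rise only from a value at most $m_{k-1}$, and can fall only from a value above $m_{k-1}$. In particular, $0\le m_k\le k$. The output of agent $k$ moves at speed at least $K_1B^k\delta/2$. If its direction does not change, it therefore triggers within time
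$$\tau_k=\frac4{K_1B^k}.$$

Let $\mathcal S_j(t)$ be the statement that $m_j=j$ and $m_k\ge j$ for all $k>j$, throughout $[t,t+3\tau_{j+1}]$. The statement $\mathcal S_0(t)$ holds for every $t$.

Suppose that $\mathcal S_{j-1}(t)$ holds, where $1\le j\le n-1$. On $[t,t+3\tau_j]$, the integer $m_j$ alternates between $j-1$ and $j$, and $|\dot x_j|=B^j\delta/2$. Hence $m_j$ jumps to $j$ at some $t'\in(t,t+2\tau_j]$. At this speed, falling back takes time at least $2/(K_2B^j)$. Since
$$5\tau_{j+1}=\frac1{K_2B^j}\le\tau_j,$$
we have $m_j=j$ throughout $[t',t'+5\tau_{j+1}]$.

During this interval, agents $j+1,j+2,\dots$ successively reach $m_k\ge j$ and keep this property. They need total time at most $\sum_{k>j}\tau_k\le2\tau_{j+1}$. Thus $\mathcal S_j(t'+2\tau_{j+1})$ holds.

By induction, $m_{n-1}$ jumps to $n-1$ at arbitrarily late times. At these times, $y_{n-1}=(n-1)\delta/2$ and $y_0=0$. ∎

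**Remark 3.** The two parts match in order. The map $g_1(x)=x+\frac12\sin x$ is not affine, so $\kappa(c,\rho)>0$ for some pair $(c,\rho)$, and this pair repeats with period $2\pi$. Replacing $g_1(x)$ by $\omega g_1(x/\omega)$ preserves $\kappa$ and multiplies all lengths by $\omega$. Taking $\omega$ to be a large absolute constant times $\delta$ gives (i) with $\lambda=O(\delta)$.

Hence, under (13) and among common outputs with slopes in $[1/2,3/2]$, the best worst-case disagreement over digraphs with $dT\le\Theta$ has order $\delta\log\Theta$ as $\Theta\to\infty$.

## 4 EXAMPLES

The following examples are computed from the theorems and involve no simulation. All use the law (4).

**A directed ring.** Take a ring with an even number $n$ of agents and unit weights. If $x=\bar x\mathbf 1+\Delta v$, then each difference $v_j-v_i$ is a sum of entries of $x-\bar x\mathbf 1$ over an arc. For an arc of $k$ agents and $\operatorname{osc}x\le1$, the largest possible sum is $k(n-k)/n$. Thus $d=1$ and $T=n/4$.

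With linear outputs, the solution in the proof of Theorem 2 returns to the disagreement $n\delta/2=2\delta\,dT$ forever. For $n=1000$ and $\delta=0.001$, this equals $0.5$.

Now fix $\eta\in(0,1)$. Let $g_\eta$ be piecewise linear with
$$g_\eta^{-1}(k\delta)=\begin{cases}k\delta,&k\text{ even},\\ (k+\eta)\delta,&k\text{ odd}.\end{cases}$$
It differs from the identity by at most $\eta\delta$, and every level is a bend with $\kappa=\eta$. If all agents use $g_\eta$, the final disagreement on the same ring is at most $0.005$. For fixed $\delta$, $\eta$ and initial range, the settling time is $O(n\log n)$. For comparison, the slowest mode of the continuous linear protocol decays at the rate $1-\cos(2\pi/n)$, which is of order $n^{-2}$.

**One nonlinear agent.** Take any strongly connected digraph. Let agent 1 use $g_\eta$, and let all other outputs be the identity. The average cell widths alternate between $(1+\xi_1\eta)\delta$ and $(1-\xi_1\eta)\delta$, so every level is a bend with $\kappa=\xi_1\eta$. Both $x_i-y_i$ and $\bar x-y^*$ lie in $[0,\eta\delta]$. Theorem 1 therefore gives
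$$|x_i(t)-\bar x|<(3+\eta)\delta$$
for every agent, every initial state and all large $t$. A small $\xi_1\eta$ enlarges the bound on the settling time but does not worsen this accuracy.

**A saturating output.** Take the seven-agent digraph of [1] with $x(0)=[9,1,-6,5,8,-7,6]^\top$, for which $\bar x\approx0.7345$. Let $g=\tanh$ and $\delta=0.01$. Then $y^*\approx0.626$. The nearby levels are bends because $\tanh^{-1}$ is strictly convex on $(0,1)$. All outputs enter $[0.60,0.65]$ in finite time and stay there. The same interval applies to every digraph with a directed spanning tree and every initial state with this weighted average.

## 5 CONCLUSION

On fixed digraphs with a directed spanning tree, level-crossing triggering gives a disagreement of at most $5\delta$ in finite time whenever the levels near the consensus value are bends. Linear outputs can lose a factor proportional to the condition number. Under the constant-threshold law with private levels, even the best common bi-Lipschitz output loses a logarithmic factor.

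These results concern practical consensus, and broadcasts may continue after the settling time. We do not claim that the constant $5$ is optimal. Its sharp value and the effect of communication delays remain open.

## References

[1] X. Yi, S. Zhang, T. Yang, J. Wu, and K. H. Johansson, "Event-triggered control for consensus of multi-agent systems with nonlinear output and directed topologies," arXiv preprint, April 2019.

[2] X. Liu and T. Chen, "Consensus problems in networks of agents under nonlinear protocols with directed interaction topology," arXiv:0804.3628.

[3] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[4] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, 2013.

[5] F. Ceragioli, C. De Persis, and P. Frasca, "Discontinuities and hysteresis in quantized average consensus," *Automatica*, vol. 47, 2011.

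[6] P. Frasca, "Continuous-time quantized consensus: Convergence of Krasovskii solutions," *Systems & Control Letters*, vol. 61, 2012.

[7] J. Wei, X. Yi, H. Sandberg, and K. H. Johansson, "Nonlinear consensus protocols with applications to quantized systems," arXiv:1604.03592.

[8] K. Cai and H. Ishii, "Quantized consensus and averaging on gossip digraphs," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[9] P. D. Lax, "Hyperbolic systems of conservation laws II," *Comm. Pure Appl. Math.*, vol. 10, 1957.

[10] C. M. Dafermos, "Polygonal approximations of solutions of the initial value problem for a conservation law," *J. Math. Anal. Appl.*, vol. 38, 1972.

[11] E. Marconi, "Regularity estimates for scalar conservation laws in one space dimension," arXiv:1708.07687.

[12] M. G. Crandall and P.-L. Lions, "Viscosity solutions of Hamilton–Jacobi equations," *Trans. Amer. Math. Soc.*, vol. 277, 1983.

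[13] A. V. Skorokhod, "Stochastic equations for diffusion processes in a bounded region," *Theory Probab. Appl.*, vol. 6, 1961.

[14] L. Silvestre, "Oscillation properties of scalar conservation laws," *Comm. Pure Appl. Math.*, vol. 72, 2019.

[15] E. Seneta, "Sensitivity of finite Markov chains under perturbation," *Statistics & Probability Letters*, vol. 17, 1993.

[16] S. Chatterjee, "Spectral gap of nonreversible Markov chains," arXiv:2310.10876.
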